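# On the cost of the odd cyclic preference inequalities for the stable roommates problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teo and Sethuraman strengthened the linear relaxation of the stable roommates problem with the odd cyclic preference inequalities. We determine, up to a factor $n^{o(1)}$, the worst-case size of a linear program that enforces them. For every $\varepsilon>0$ and all large $n$, there is a solvable instance with $2n$ persons for which every linear relaxation implying these inequalities has at least $n^{4-\varepsilon}$ inequalities, even with additional variables. On the other hand, $O(n^4)$ inequalities always suffice. We also show that, for randomized algorithms and polynomially bounded data, the exponent 4 in the time for exact separation can be lowered if and only if the exponent 2 can be lowered for the shortest cycle problem in sparse digraphs.

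*Keywords:* Stable matching; Linear programming; Extended formulation; Separation; Lower bound

## 1. Introduction

In an instance of the stable roommates problem, each of $2n$ persons ranks all the others in strict order. The notation $k<_i j$ means that $i$ ranks $j$ above $k$. Two persons block a perfect matching if each prefers the other to his partner. A matching that no pair blocks is stable, and an instance that has one is solvable. Irving [10] showed how to decide solvability in $O(n^2)$ time, and Rosenbaum [14] proved a matching query lower bound. Finding a stable matching of minimum cost is NP-hard (Feder [6]).

Abeledo and Rothblum [1] studied a linear relaxation $(P_{\rm FSM})$ with $O(n^2)$ constraints. Teo and Sethuraman [15] added an exponential family of constraints, the odd cyclic preference inequalities. The resulting polytope $(P_{\rm SR})$ is non-empty exactly when the instance is solvable. In [16] they judged exact separation over $(P_{\rm SR})$, which uses $O(n^2)$ shortest path computations, too expensive, and designed a heuristic that generates only some of the cuts. This leaves two questions. Is there a small linear program that is at least as strong as $(P_{\rm SR})$? Can exact separation be made fast?

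The superpolynomial lower bounds for integer hulls [5,7,8] do not answer the first question, since $(P_{\rm SR})$ has a formulation of polynomial size. Polynomial lower bounds are known for other polytopes, such as stable set polytopes of bipartite graphs [4] and spanning tree polytopes [18]. We know of no earlier superquadratic lower bound for either question. Moreover, the usual reductions from graph problems spend at least one person on each vertex. The odd cycle inequalities of a graph with $O(n)$ vertices have a formulation of size $O(n^3)$ [17], so a bound transferred in this way cannot exceed $n^3$. Our constructions store almost $n^2$ vertices in the lists of $2n$ persons.

Our results are as follows.

- On suitable solvable instances, every linear relaxation at least as strong as $(P_{\rm SR})$ has $n^{4-o(1)}$ inequalities (Theorem 3). The bound is unconditional and allows additional variables and arbitrary dependence on the preferences. The exponent is best possible (Proposition 1).
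- For randomized algorithms and polynomially bounded data, separation over $(P_{\rm SR})$ takes $O(n^{4-\varepsilon})$ time for some $\varepsilon>0$ if and only if the shortest cycle problem in digraphs with $m$ arcs takes $O(m^{2-\varepsilon'})$ time for some $\varepsilon'>0$ (Theorem 6).

## 2. Formulation of the problem

There is one variable $x_{i,j}=x_{j,i}$ for each pair of persons. Put $F_j(i)=\sum_{l\le_j i}x_{l,j}$. The polytope $(P_{\rm FSM})$ is given by $x\ge0$ and

$$\sum_j x_{i,j}=1\quad\forall i,\qquad\qquad \sum_{l<_j k}x_{j,l}+F_k(j)\le1\quad\forall j\ne k.\tag{1}$$

A *preference cycle* is a cyclic sequence $i_1,\dots,i_C$ of persons, with repetitions allowed, such that $i_{k-1}<_{i_k}i_{k+1}$ for all $k$. For odd $C$, its odd cyclic preference inequality is

$$\sum_{k=1}^C F_{i_k}(i_{k-1})\le\frac{C-1}{2}.\tag{2}$$

This is constraint (5) of [16] with its terms collected. Adding all inequalities (2) to $(P_{\rm FSM})$ gives $(P_{\rm SR})$.

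For $i<_j k$, let $\sigma(i,j,k)=1-F_j(i)-F_k(j)$. This is non-negative on $(P_{\rm FSM})$, and (2) is equivalent to

$$\sum_{k=1}^C\sigma(i_{k-1},i_k,i_{k+1})\ge1.\tag{3}$$

A *formulation* is a system of linear equations and inequalities in $x$ and any number of further variables. Its *size* is its number of inequalities. It is a *relaxation* if its projection to $x$ contains every stable matching.

The following upper bounds use the standard shortest path technique (cf. [17]).

**Proposition 1.** *$(P_{\rm SR})$ is the projection of a formulation of size $O(n^4)$. Separation over it takes $O(n^4\log n)$ arithmetic operations.*

**Proof.** Build a network whose nodes are the ordered pairs $(i,j)$ of distinct persons. If $k$ is immediately above $i$ on the list of $j$, add an arc from $(i,j)$ to $(j,k)$ of length $\sigma(i,j,k)$. Also add a path of two arcs from $(i,j)$ to $(k,j)$, each of length $x_{j,k}/2$. The network has $O(n^2)$ nodes and arcs.

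Any transition $i<_j k$ is represented by some paths of the second kind followed by one arc of the first kind, with total length $\sigma(i,j,k)$. Hence $x\in(P_{\rm FSM})$ satisfies all inequalities (3) if and only if every closed walk with an odd number of arcs has length at least 1.

For walks through a given node $a$, this is checked by one run of Dijkstra's algorithm on pairs (node, parity). It is also equivalent to the existence of potentials $y^a$ with

$$y^a(a,1)-y^a(a,0)\ge1,\qquad y^a(v,1-e)-y^a(u,e)\le\operatorname{length}(u,v)$$

for all arcs $(u,v)$ and $e\in\{0,1\}$. There are $O(n^2)$ choices of $a$. □

## 3. Blocks and links

Both lower bounds use instances of the following kind.

Let $R\ge4$ be even. A *block* of order $R$ is a grid on a cylinder. Its vertices are the pairs $(z,h)$ with column $z\in\mathbb Z_R$, row $0\le h\le R$, and $z+h$ even. Edges run upward from $(z,h)$ to $(z\pm1,h+1)$. The block has $2R$ persons, each identified with a path from row 0 to row $R$:

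- *Man* $z$ is the zigzag path formed by the edges between columns $z$ and $z+1$.
- The *women* are the diagonals $z-h\equiv c$ and $z+h\equiv c\pmod R$, for even $c$.

Each edge lies on one man and one woman, and each man and woman of the block share exactly one edge. We identify the pair with that edge. Men prefer lower edges, and women prefer higher edges.

A *link* is a directed connection between two persons in different blocks, attached at an inner vertex of each one's path. Each of the two ranks the other between the two partners whose edges meet at that vertex. Among the links of one person at one vertex, outgoing links are ranked above incoming ones. We require that no two links join the same two persons. Everyone else is *remote* and is placed at the bottom of the list, in any order.

Call a set $D$ of vertices *closed* if, in every block, it contains row 0, avoids row $R$, and contains the lower end of each edge whose upper end it contains.

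**Lemma 2.** *If $D$ is closed, the edges leaving $D$ form a perfect matching $M_D$, and only linked pairs can block it. A man prefers a person linked to him at vertex $a$ to his partner if and only if $a\in D$. A woman does so if and only if $a\notin D$.*

**Proof.** Each path leaves $D$ exactly once, which gives the matching and the last two statements. An edge with both ends in $D$ is worse for its woman than her partner. An edge with neither end in $D$ is worse for its man than his partner. Remote pairs do not block. □

The inner vertices of a block are rotations in the sense of Irving and Leather [11]. Links play the part of the edges in Feder's reduction from vertex cover [6].

## 4. The size of a relaxation

**Theorem 3.** *For every $\varepsilon>0$ there is an odd integer $C$ with the following property. For all large $n$, there is a solvable instance with $2n$ persons in which every relaxation that implies (2) for all preference cycles on $C$ distinct persons has size at least $n^{4-\varepsilon}$.*

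We first construct sign sequences. We then realize them in an instance, so that the slack of (2) at a stable matching counts sign changes. Finally, we show that one inequality of a relaxation can account for very few of the positive slacks.

The last step is Yannakakis's rectangle argument [17]. Slacks that count an odd number of violations also underlie [8]. The extremal choice in Lemma 5 is a variant of the passage to a well-spread subfamily in [2,9].

Throughout this section $r\ge1$ is fixed, $K=3\cdot2^r$, and $q$ is a large integer.

### 4.1. Configurations and signs

We call the integers *layers*. For $1\le i\le r$, *level* $i$ has a *cut* between layers $j-1$ and $j$ whenever $j\equiv2^{i-1}\pmod{2^i}$. These cuts divide the layers into *intervals of level $i$*, each of length $2^i$. We use two properties.

- (C1) At most one level has a cut between two consecutive layers.
- (C2) Inside an interval of level $i$ there is at most one cut of a level greater than $i$.

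A *configuration* gives each layer $j$ a *tag* $\mu_j\in\{1,\dots,q^4\}$, and each interval $I$ two *digits* $s_I,t_I\in\{0,\dots,q-1\}$, subject to

$$\mu_{j+K}=\mu_j,\qquad s_{I+K}=s_I,\qquad t_{I+K}=q-1-t_I.$$

The set $\Omega$ of configurations is thus a product over the tags and digits of one period. We call these its *coordinates*. Their number $N$ depends only on $r$.

The *word* of a configuration $\xi$ in layer $j$ is

$$\xi[j]=(\mu_j,s_1,t_1,\dots,s_r,t_r),$$

where $s_i,t_i$ are the digits of the level $i$ interval containing $j$. For a word $u$, let $\bar u$ be obtained by replacing each $t_i$ by $q-1-t_i$. Then $\xi[j+K]=\overline{\xi[j]}$. Write $u\prec u'$ if the first difference between the two words is at a $t$-digit, and that digit is smaller in $u$.

A *table* $f$ assigns a sign $f(j,p,c)=\pm1$ to every layer $j$, position $p$ of a tag or $s$-digit, and value $c$ of that position, subject to $f(j+K,p,c)=-f(j,p,c)$. In a *random table*, the entries with $0\le j<K$ are independent and uniform.

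Let $\pi_j=(-1)^{\lfloor j/2^r\rfloor}$. Given $(\xi,f)$, define the sign $\lambda_j(u)$ of a word $u$ in layer $j$ as follows.

- If $u=\xi[j]$, the sign is $\pi_j$.
- If $u\prec\xi[j]$, it is $+1$. If $\xi[j]\prec u$, it is $-1$.
- Otherwise $u$ first differs from $\xi[j]$ at a tag or $s$-digit, say in position $p$, and the sign is $f(j,p,u_p)$.

Then $\lambda_{j+K}(\bar u)=-\lambda_j(u)$. Furthermore,

$$u\prec u'\quad\Longrightarrow\quad\lambda_j(u)\ge\lambda_j(u').\tag{4}$$

Indeed, if the common prefix of $u$ and $u'$ already differs from $\xi[j]$, their signs are equal. Otherwise $u\prec\xi[j]$ or $\xi[j]\prec u'$.

For any configuration $\zeta$, the sequence $\lambda_j(\zeta[j])$ is *antiperiodic*: shifting $j$ by $K$ reverses its sign. It therefore has an odd number of sign changes per period. We call $\zeta$ *tight* for $(\xi,f)$ if this number is one. For $\zeta=\xi$ the number is three.

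### 4.2. The instance

**Lemma 4.** *There is an instance with $O(q^{r+13})$ persons that has a preference cycle on $2K+1$ distinct persons for each $\zeta\in\Omega$, and a stable matching $M_{\xi,f}$ for each $(\xi,f)$, with the following property. The slack of (2) for the cycle of $\zeta$ at $M_{\xi,f}$ is $(c-1)/2$, where $c$ is the number of sign changes of $\lambda_j(\zeta[j])$ per period.*

**Proof.** Let $b=2q$. All blocks have order $R=2b^{r+1}$. The *place* of a word is the vertex

$$z=4q\sum_{i=1}^r s_i b^{r-i},\qquad h=2+2\sum_{i=1}^r t_i b^{r-i}.$$

A $k$-digit number in base $b$ with digits below $q$ is less than $b^k/2$. Hence $z,h<R/2$. If the digits of two words first differ at $s_i$, their places satisfy $|\Delta z|>b^{r-i+1}>|\Delta h|$, so no upward path joins them. If they first differ at $t_i$, then $\Delta h$ has the sign of $\Delta t_i$. Thus, for distinct words with the same tag,

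$$\text{an upward path from the place of }u\text{ to that of }u'\text{ implies }u\prec u'.\tag{5}$$

For each layer $0\le j\le K$ and each tag, create a block holding the words with that tag. The *agent* of a word is the woman whose diagonal $z-h\equiv\text{const}$ passes through its place.

For $1\le j\le K$, a *move* is a pair $(u,v)$ of words in layers $j-1$ and $j$ that agree except possibly in the tag and in the two digits of the level cut there, if any. Its *type* consists of $j$, the two tags, and the old and new values of those digits. By (C1) there are at most $Kq^{12}$ types. Create one block for each type. A move $(u,v)$ is held in the block of its type, at the place $(z,h)$ of $u$, and its agent is man $z$.

Add the following links between agents, attached at the corresponding places:

- from $u$ to $(u,v)$, and from $(u,v)$ to $v$, for every move;
- from $u$ in layer $K$ to $\bar u$ in layer 0, for every word.

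No two links join the same persons. For the first kind, the two places are $(z,h)$ and a translate of it by a vector depending only on the blocks. The two agents then determine $z$ and $z-h$ modulo $R$, and hence the move. For the second kind, the places are $(z,h)$ and $(z,h_0-h)$ for a constant $h_0$. The agents determine $z-h$ and $z+h$ modulo $R$, and hence the word, since $h<R/2$.

Given $(\xi,f)$, mark each word of sign $+1$, and each move whose two words are both marked. If $(u,v)$ and $(u',v')$ have the same type and $u\prec u'$, then $v\prec v'$. So by (4), the marked objects of each block are downward closed under $\prec$.

Let $D$ consist of row 0 of every block, the marked places, and all vertices with an upward path to a marked place. It is closed, and by (5) it contains no unmarked place. Put $M_{\xi,f}=M_D$. By Lemma 2, a link of the first kind blocks only if its move is marked and its word is not. A link of the second kind blocks only if both words are unmarked. Neither can happen, so $M_{\xi,f}$ is stable.

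For a configuration $\zeta$, take the agents of $\zeta[0],\dots,\zeta[K]$ and of the $K$ moves between them. They lie in distinct blocks. They form a preference cycle, since outgoing links are preferred to incoming ones. Let $e_j=1$ if $\zeta[j]$ is marked and $e_j=0$ otherwise, so that $e_0+e_K=1$. By Lemma 2, the slack of (2) is

$$K-\sum_{j=0}^K(1-e_j)-\sum_{j=1}^K e_{j-1}e_j=\frac12\Big(\sum_{j=1}^K|e_j-e_{j-1}|-1\Big).$$

There are $O(q^{12})$ blocks, each with $O(q^{r+1})$ persons. □

### 4.3. Finding tight configurations

Put $G=(\ln q)^2$.

**Lemma 5.** *Let $q$ be sufficiently large, and let $X\subseteq\Omega$ satisfy $|X|>G^Nq^{-4r}|\Omega|$. Then there is $\xi\in X$ such that, for a random table $f$,*

$$\Pr[\text{no }\zeta\in X\text{ is tight for }(\xi,f)]\le q^{-4r}.$$

**Proof.** A *box* $B\subseteq\Omega$ restricts each coordinate $v$ to a non-empty set $B_v$. For tags, we allow only a single value or the full range. A coordinate is *fixed* if $|B_v|=1$. Let $\nu(B)$ be the number of fixed coordinates.

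A layer is *exposed* if its tag is fixed. Let $E$ be the number of exposed layers per period. A level is *exceptional* if, for some two exposed layers, it is the greatest level with a cut between them. Every exceptional level already arises from two consecutive exposed layers, so there are at most $E$ of them. Exposing more layers can only enlarge the set of exceptional levels.

Let $c_i$ be the sum of the four largest values of $\log_q(q/|B_v|)$ over the digit coordinates $v$ of level $i$. Define

$$\operatorname{cost}(B)=4E+\sum_{i\text{ not exceptional}}c_i,\qquad \Phi(B)=\frac{|X\cap B|}{|B|}\,q^{-\operatorname{cost}(B)}\,G^{\nu(B)}.$$

Choose $B$ to maximize $\Phi$. Random configurations below are drawn independently and uniformly from $X\cap B$. The box has three properties.

(a) *An unfixed coordinate takes each value with probability at most $1/G$.* Fixing $v$ at a value of probability $p$ multiplies the density of $X$ by $p|B_v|$ and raises the cost by at most $\log_q|B_v|$. It therefore multiplies $\Phi$ by at least $pG$.

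(b) *If a level is exceptional or has four fixed digits per period, all its digits are fixed.* Otherwise fix another digit at its most likely value. The density does not fall, the cost is unchanged, and $\nu$ rises.

(c) *Some digit is unfixed.* Otherwise the cost is at least $4r$, and $\Phi(B)\le G^Nq^{-4r}<\Phi(\Omega)$.

Call a pair $(\xi,\zeta)$ from $X\cap B$ *generic* if its members differ in every unfixed coordinate. By (a), a random pair is generic with probability $1-o(1)$. Call a generic pair *good* if some table $f$ makes $\zeta$ tight for $(\xi,f)$.

**Claim.** *A random pair is good with probability at least $10^{-4}$.*

The *head* of a layer is the first unfixed coordinate in its word, if there is one. For a generic pair, this is where the two words first differ. Call a layer *forced* if its head is a $t$-digit or it has no head. The signs in all other layers can be chosen freely through $f$. So a generic pair is good if its forced signs extend to an antiperiodic sequence with one change per period.

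Let $i$ be the least level with an unfixed digit. By (b), it has at most three fixed digits per period. Call an interval $I$ of level $i$ *active* if $s_I$ is fixed. Every forced layer is exposed and lies in an active interval. If $I$ is active and $t_I$ is unfixed, all forced layers of $I$ have the sign of $t_I(\xi)-t_I(\zeta)$.

*Case 1: There are at most two active intervals per period, and their $t$-digits are unfixed.* For any signs $\alpha,\beta$, the sequence $\alpha,\beta,-\alpha$ changes exactly once. Hence every generic pair is good.

*Case 2: Some active interval $I$ has $t_I$ fixed.* There is then at most one active interval $J$ between $I$ and $I+K$, and $t_J$ is unfixed.

All digits of levels at most $i$ are fixed on $I$. If a level greater than $i$ has a cut between two exposed layers of $I$, then it is exceptional by (C2), and all its digits are fixed by (b). Therefore the exposed layers of $I$ all have the same unfixed coordinates.

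If these layers have a head, they share it, and the reasoning of Case 1 applies. Otherwise their signs are given by $\pi$, which changes at most once in $I$. Extend $\pi|_I$ to an antiperiodic sequence that has one change per period and is constant between $I$ and $I+K$. A generic pair is good if $J$ is absent or its sign on $J$ equals this constant. Exchanging $\xi$ and $\zeta$ reverses the sign on $J$, so at least half of the generic pairs are good.

*Case 3: There are three active intervals $I_1<I_2<I_3<I_1+K$.* Their $t$-digits are unfixed. Put $\tau_1=t_{I_1}$, $\tau_2=-t_{I_2}$ and $\tau_3=t_{I_3}$. A generic pair is good unless the three differences $\tau_k(\xi)-\tau_k(\zeta)$ have the same sign. Suppose that the Claim fails. Then two of these differences have opposite signs with probability at most $10^{-4}+o(1)$.

By (a), we can divide the values that $B$ allows for each $\tau_k$ into three consecutive parts, each of probability $1/3+o(1)$. Let $a_k\in\{1,2,3\}$ be the index of the part containing $\tau_k$. For $k\in\{2,3\}$ and $a\in\{1,2\}$, the events

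$$\{a_1\le a<a_k\}\qquad\text{and}\qquad\{a_k\le a<a_1\}$$

have equal probabilities up to $o(1)$. If $\xi$ is in the first and $\zeta$ in the second, two differences have opposite signs. So each of these eight events has probability at most $0.01+o(1)$. Consequently, for each $a\in\{1,2,3\}$,

$$\Pr[a_1=a_2=a_3=a]\ge\tfrac13-0.08-o(1)>\tfrac14.$$

Let $\rho_k(a)$ be the fraction of the allowed values of $\tau_k$ that lie in part $a$. The nine fractions sum to 3, so some $a$ has $\rho_1+\rho_2+\rho_3\le1$. The product of any two of these is at most $1/4$. Restricting all three digits to part $a$ multiplies the density of $X$ by more than

$$\frac1{4\rho_1\rho_2\rho_3}\ge\frac1{\min_k\rho_k}.$$

Three of the four terms in $c_i$ are supplied by the fixed $s$-digits. The cost therefore rises by at most $\log_q(1/\min_k\rho_k)$. Thus $\Phi$ increases, a contradiction. This proves the Claim.

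Choose $\xi\in X\cap B$ that forms a good pair with at least a fraction $10^{-4}$ of all $\zeta\in X\cap B$. By (a), at most a fraction $N/G$ of $X\cap B$ agrees with a given configuration in some unfixed coordinate. We can therefore greedily select at least $10^{-4}G/N$ good partners of $\xi$, any two of which differ in all unfixed coordinates.

Each selected $\zeta$ is tight for a random table with probability at least $2^{-K}$. These events are independent, since they depend on disjoint entries of the table. The probability that none occurs is at most $\exp(-2^{-K}10^{-4}G/N)$, which is below $q^{-4r}$ for large $q$. □

### 4.4. Counting the inequalities

**Proof of Theorem 3.** Choose $r$ with $4r/(r+13)>4-\varepsilon$, and let $C=2K+1$. Take the instance of Lemma 4 with $q=\Theta(n^{1/(r+13)})$ and at most $2n$ persons. Pad it to $2n$ persons with couples who rank each other first and are remote from everyone else. The matchings extend, and the slacks are unchanged.

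Consider a relaxation as in the theorem, with inequalities $g_1,\dots,g_m\ge0$, and put $g_0=1$. By Farkas's lemma, on the feasible set the slack for the cycle of $\zeta$ equals $\sum_{k=0}^m c_{\zeta,k}g_k$, with all $c_{\zeta,k}\ge0$. Let $Y_k=\{\zeta:c_{\zeta,k}>0\}$.

Draw $\xi\in\Omega$ and $f$ uniformly and independently, and take a feasible point that projects to $M_{\xi,f}$. The cycle of $\xi$ has slack 1 there, so some $k$ has $\xi\in Y_k$ and $g_k>0$ at this point. Every member of $Y_k$ then has positive slack. Hence one of the events

$$A_k:\quad \xi\in Y_k,\ \text{and no }\zeta\in Y_k\text{ is tight for }(\xi,f)$$

always occurs.

Let $X_k$ be the set of $\xi\in Y_k$ with $\Pr[A_k\mid\xi]>q^{-4r}$. Lemma 5 shows that $|X_k|\le G^Nq^{-4r}|\Omega|$. Thus $\Pr[A_k]\le(G^N+1)q^{-4r}$, and

$$m+1\ge\frac{q^{4r}}{G^N+1}=n^{4r/(r+13)-o(1)}.\qquad\square$$

## 5. Exact separation

In this section, algorithms run on a word RAM and may be randomized with bounded error. Numerical data are polynomially bounded integers, and a point $x$ is given with a common denominator. A time bound is understood to hold for every fixed polynomial bound on the data.

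The *shortest cycle problem* asks whether a digraph with $m$ arcs and non-negative weights has a cycle of weight less than a given $T\ge1$.

**Theorem 6.** *The following statements are equivalent.*

1. *For some $\varepsilon>0$, separation over $(P_{\rm SR})$ takes $O(n^{4-\varepsilon})$ time.*
2. *For some $\varepsilon>0$, given a solvable instance and $x\in(P_{\rm FSM})$, one can decide whether $x\in(P_{\rm SR})$ in $O(n^{4-\varepsilon})$ time.*
3. *For some $\varepsilon>0$, the shortest cycle problem takes $O(m^{2-\varepsilon})$ time.*

By colour coding [13, Lemma 2.2], statement 3 would detect directed $k$-cycles in $O(m^{2-\varepsilon'})$ time for every fixed $k$, with $\varepsilon'>0$ independent of $k$. The $k$-Cycle Hypothesis [3] asserts that this is impossible. Under that hypothesis, the exponent of the separation time in Proposition 1 is optimal.

### 5.1. Encoding a layered digraph

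A digraph is *$K$-layered* if its nodes form layers $V_0,\dots,V_{K-1}$ and each arc runs from a layer to the next one modulo $K$. A *tour* is a cycle with exactly $K$ arcs. Here $K\ge3$ is arbitrary.

**Lemma 7.** *Let a simple $K$-layered digraph have at most $m$ nodes per layer, at most four arcs at each node, and node weights $w\in[-1,1]$. In $O(K^2m^{3/2})$ operations one can construct a solvable instance with $O(K\sqrt m)$ persons and a point $x\in(P_{\rm FSM})$, such that $x\in(P_{\rm SR})$ if and only if no tour has negative weight.*

**Proof.** *Step 1. Coordinates.* Give the nodes positive integer labels $\gamma=O(\sqrt m)$ so that:

- each label occurs at most $\lceil\sqrt m\rceil$ times in a layer;
- nodes of a layer with a common neighbour have different labels;
- the arcs $uv$ leaving a layer have distinct pairs $(\gamma(u),\gamma(v))$.

This can be done greedily, as for harmonious colourings [12], because the conditions exclude only $O(\sqrt m)$ labels at each node.

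Add a copy $V_K$ of $V_0$, with negated labels, and redirect the arcs entering $V_0$ to the copies. Subdivide every arc, and then add an arc from each copy to its original. New nodes have weight zero. The new digraph has $L=2K+1$ layers and the same tour weights.

For a node $e$ subdividing $uv$, put
$$\ell(e)=-\gamma(u)-\gamma(v),\qquad p(e)=\varphi(e)=\gamma(u)-\gamma(v).$$
For every other node, put $\ell(v)=2\gamma(v)$ and $\varphi(v)=0$. Every arc $uv$ of the new digraph satisfies

$$\ell(u)+\ell(v)=\varphi(v)-\varphi(u).\tag{6}$$

Now define integers $p$ greedily on $V_0,\dots,V_K$, one layer at a time. Two nodes of the current layer must get different values if they have the same $\ell$. They must also get different values if they have neighbours with the same $p$ in a common layer where $p$ is already defined. In such a layer $(p,\ell)$ is injective, so each value of $p$ occurs $O(\sqrt m)$ times. Hence $O(\sqrt m)$ values suffice.

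We obtain an integer $S=O(\sqrt m)$ with $|p|,|\ell|\le S$. On each layer, $(p,\ell)$ is injective and $|\varphi(u)-\varphi(v)|\le|p(u)-p(v)|$. The arcs $uv$ leaving a layer have distinct pairs $(p(u),p(v))$.

*Step 2. The instance and the point.* Use one block of order $R=32S$ for each layer. Identify node $v$ with the vertex $(8p(v),R/2+2\ell(v))$ of its block, and let its agent be man $8p(v)$. Each arc gives a link between the agents of its ends, attached at those vertices. By Step 1, no two links join the same men. The instance is solvable by Lemma 2, with $D$ consisting of row 0 of every block.

Let $\eta=1/(RL^2)$. Put $\theta=0$ on row 0 and $\theta=1$ on row $R$. Elsewhere put

$$\theta(z,h)=\frac12+\frac1{2L}+\eta\Big(h-\frac R2\Big)+\frac{\eta\,w(z,h)}{4L},$$

where $w=0$ at vertices that are not nodes. The *length* of a block edge is the increase of $\theta$ along it, which is at least $\eta/2$. Let $x$ equal this length on block edges and zero on all other pairs. The length of a link $uv$ is defined as

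$$\theta(u)+\theta(v)-1=\frac1L+2\eta\big(\varphi(v)-\varphi(u)\big)+\frac{\eta(w(u)+w(v))}{4L}\ \ge\ \frac1L-\frac1{L^2},\tag{7}$$

where we used (6).

Each person's path has total length 1. The inequality in (1) is tight for block edges, has slack (7) for links, and has left side zero for remote pairs. So $x\in(P_{\rm FSM})$.

*Step 3. The odd cycles.* If a preference cycle steps from $j$ to a remote person $k$, the corresponding $\sigma(i,j,k)$ equals 1, and (3) holds. Consider an odd preference cycle without such a step.

For a step from $i$ to $j$, let $a(i,j)$ be the vertex on the path of $j$ that separates the block partners $l\le_j i$ from the others. Then $F_j(i)$ equals $1-\theta(a(i,j))$ for a man $j$, and $\theta(a(i,j))$ for a woman.

If $jk$ is a block edge, then $a(j,k)$ is one of its ends, and $\sigma(i,j,k)$ is the length of the path of $j$ between $a(i,j)$ and $a(j,k)$. If $jk$ is a link, then $\sigma(i,j,k)$ is the length of the path of $j$ from $a(i,j)$ to the link, plus the length of the link. Thus the left side of (3) is the length of an undirected closed walk along block edges and links.

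Block edges join men to women, and links join men to men, so the walk uses an odd number of links. Its net displacement through the layers is therefore an odd multiple of $L$, and it uses at least $L$ links. If it uses at least $L+2$, its length is at least 1 by (7).

Otherwise it passes through each block once, and we may orient it forward. Say it enters block $j$ at $v_j$, travels a length $d_j$, and leaves at $u_j$. By (7), its length is

$$1+\sum_j\Big[d_j+2\eta\big(\varphi(v_j)-\varphi(u_j)\big)\Big]+\frac{\eta}{4L}\sum_j\big(w(u_j)+w(v_j)\big).$$

The last term is at least $-\eta/2$. If $u_j=v_j$, the bracket is non-negative. If $u_j\ne v_j$, the walk uses $k\ge\max\{2,\,8|p(u_j)-p(v_j)|\}$ edges in that block. The bracket is then at least $k\eta/2-k\eta/4\ge\eta/2$, and (3) holds.

In the remaining case the nodes $v_j$ form a tour $Z$, and the length is at least $1+\eta w(Z)/(2L)$. Conversely, the agents of any tour $Z$ form an odd preference cycle with exactly this length. □

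### 5.2. The reductions

The *$K$-fold layering* of a digraph has $K$ copies of its node set, with a copy of each arc from every layer to the next. Its tours correspond to the closed walks with $K$ arcs. We suppress logarithmic factors, including those for error reduction, and assume $\varepsilon\le1$.

**Proof of Theorem 6.** Statement 1 clearly implies statement 2.

Assume statement 2, and take an instance of the shortest cycle problem. Replace each node by a directed path with one node of weight zero for each incident arc, incoming arcs first. Subdivide each original arc by a node carrying its weight, capped at $T$. The result has $O(m)$ nodes, at most three arcs at each node, and node weights $c\in[0,T]$. Its cycles have at least three nodes, and the answer is unchanged.

Let $\delta=\varepsilon/12$. A random sample of $O(m^{1-\delta}\log m)$ nodes meets a given cycle with more than $m^\delta$ nodes with high probability. Dijkstra's algorithm from the sampled nodes handles such cycles in time $m^{2-\delta}$.

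For each $3\le K\le m^\delta$, apply Lemma 7 to the $K$-fold layering, with $w=c/T-1/K$. The resulting point has a polynomially bounded denominator. A negative tour is a closed walk with $K$ arcs and weight below $T$, and such a walk contains a cycle of weight below $T$. The total time is at most $m^\delta(m^{1/2+\delta})^{4-\varepsilon}\le m^{2-\varepsilon/12}$. This proves statement 3.

Finally, assume statement 3. Check the constraints of $(P_{\rm FSM})$ in $O(n^2)$ time, using prefix sums. Scale the network of Proposition 1, which has $m=O(n^2)$ arcs, to integer lengths. We must find an odd closed walk of length below the scaled threshold $T$, if there is one. Any such walk contains an odd cycle of length below $T$.

Let $\delta=\varepsilon/4$. Sampling, with Dijkstra's algorithm on pairs (node, parity), handles the cycles with more than $m^\delta$ nodes. For each odd $3\le K\le m^\delta$, add $T$ to every arc length in the $K$-fold layering. Its cycles of length below $(K+1)T$ are exactly the tours of original length below $T$. If one exists, binary search on the first layer finds a node on one, and a further run of Dijkstra's algorithm gives a violated inequality. The total time is at most $m^{2-\delta}+m^\delta(m^{1+\delta})^{2-\varepsilon}=O(n^{4-\varepsilon/2})$. This proves statement 1. □

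## 6. Conclusions

The basic relaxation of the stable roommates problem has quadratic size. Enforcing the odd cyclic preference inequalities raises the worst-case size to $n^{4-o(1)}$, whatever variables or further valid inequalities are used. Lowering the exponent of exact separation is equivalent to lowering that of the sparse shortest cycle problem. These results support the decision in [16] to generate only some of the cuts.

Our bounds concern relaxations that imply these inequalities, and algorithms that test them exactly. They do not bound the effort needed to obtain a 2-approximation by other means. It remains open whether a single linear function can be optimized over $(P_{\rm SR})$ in $O(n^{4-\varepsilon})$ time.
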